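\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\begin{center}
{\large\bf The Exact Error Exponent of Higher-Order Spectral Clustering\\ and the Minimax Rate under Superimposed Stochastic Block Models}

\vspace{0.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The superimposed stochastic block model (SupSBM) of Paul, Milenkovic and Chen overlays random triangles on random edges, without recording which triangles of the resulting network were planted. Their main theorem bounds the misclustering rate of higher-order spectral clustering by $O(1/J)$, where $J$ is a signal-to-noise ratio, provided that degrees are below $n^{2/5-\epsilon}$ and planted triangles dominate. For any fixed number of communities, we show that the expected rate equals $\exp\{-(1+o(1))J\}$ for an explicit $J$ whenever $1\ll J\lesssim\log n$, and that the method has a sharp exact recovery threshold at $J=\log n$. This holds for all degrees $o(n)$, as long as a vertex lies in at least order $(\log n)^4$ triangles on average, even if almost all of them are accidental. It also covers every nonnegative combination of the edge and triangle matrices. As part of the analysis, we determine the order of the spectral norm of the centered triangle matrix. Finally, for degrees up to about $\sqrt n$ and under a condition on the contrast of the edges, we determine the minimax exponent of the SupSBM and attain it with one refinement step.
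\end{abstract}

\section{Introduction}

Triangles occur in social and biological networks far more often than models with independent edges predict, and clustering methods have been designed to exploit them. Higher-order spectral clustering \citep{benson,tsou} replaces the adjacency matrix by the matrix that counts the triangles through each pair of vertices. To study this method, \citet{pmc} introduced the superimposed stochastic block model (SupSBM), in which a random set of triangles is laid over an ordinary block model. The observed network contains these \emph{planted} triangles. It also contains \emph{imposed} triangles, whose three sides were generated separately.

The main theorem of \citet[Theorem 7]{pmc} bounds the fraction of misclustered vertices by a multiple of the inverse signal-to-noise ratio. (We quote numbering and hypotheses from the arXiv version.) Its hypotheses make the imposed triangles negligible, and in particular restrict degrees to $n^{2/5-\epsilon}$. That paper closes by asking for the minimax rate of the SupSBM and for algorithms that attain it. \citet{gzc} later obtained a polynomial error bound of the same kind for weighted block models with independent edges.

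Much sharper results are known when the independent variables of the model are observed directly. For the ordinary block model, \citet{zz} found the minimax exponent, \citet{gmzz17} attained it by refining a spectral estimate, \citet{afwz} proved exact recovery by eigenvectors, and \citet{zhang} found the error exponent of spectral clustering. For hypergraph block models, see \citet{chien} and \citet{dw}. Closer to our setting, \citet{gj} proved exact recovery by a spectral method from the matrix that counts the hyperedges through each pair. That matrix is linear in the hyperedges and contains no imposed triangles. \citet{bgp} and \citet{glx} study when hyperedges can be reconstructed from a graph projection, and \citet{pmm} use a signed triangle matrix to recover one triangle-dense subgraph. We know of no earlier result that gives an error exponent for the SupSBM when planted and imposed triangles both matter.

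This article makes two contributions. First, we replace the polynomial bound of \citet{pmc} by matching exponential upper and lower bounds for the same method, over a much wider range of densities (Theorem~\ref{main}). The result rests on a concentration bound of optimal order for the triangle matrix (Theorem~\ref{conc}). Second, we find the minimax exponent, and an algorithm that attains it, in a range that includes the transition from visible to hidden planted triangles (Theorem~\ref{minimax}).

Several tools are borrowed. The concentration bound combines the linearization of \citet{ivv}, in a form for biased variables \citep[compare][]{gordin}, with an inequality of \citet{bvh}. The eigenvector analysis adapts the leave-one-out method \citep{afwz,zhang}, and the reduction of the minimax problem to a test follows \citet{gmzz18}. The steps specific to the SupSBM are a moderate deviation estimate for the triangles at a vertex, and a lower bound that exchanges a planted triangle for three ordinary edges without changing the observed network.

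Section~\ref{sec:model} recalls the model, Section~\ref{sec:analysis} states the results, and Section~\ref{sec:end} lists what remains open. Appendix A proves the theorems and Appendix B proves the lemmas.

\section{Superimposed random graph and block models}\label{sec:model}

The vertex set is $\{1,\dots,n\}$. Each pair carries a Bernoulli variable $E_{ij}$ (a dyadic edge) and each triple carries a Bernoulli variable $T_{ijl}$ (a planted triangle). All these variables are independent. Put $F_{ij}=\max_l T_{ijl}$. The \emph{superimposed random graph} is the multigraph with
\[
(A_E)_{ij}=E_{ij}+F_{ij}
\]
edges between $i$ and $j$. We write $A_{ij}=\min\{1,(A_E)_{ij}\}$ for the underlying simple graph.

The triangle motif adjacency matrix is $(A_T)_{ij}=\sum_{l\ne i,j}Y_{ijl}$, where $Y_{ijl}$ is the number of triangles on $\{i,j,l\}$. Both matrices have zero diagonal. Our results do not depend on how triangles with a double edge are counted. We only require $Y_{ijl}\in\{0,\dots,8\}$ to be a fixed symmetric function of the values of $(E,F)$ on the three pairs, equal to $0$ if some pair carries no edge and to $1$ if each pair carries exactly one. This covers $A_{ij}A_{jl}A_{il}$, the product of the multiplicities, and the five-term count of \citet{pmc}.

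\subsection{Superimposed stochastic block models}

Vertex $i$ has a label $c_i\in\{1,\dots,k\}$. Throughout, $k\ge2$ is fixed and community $a$ has $n_a=(1+o(1))n/k$ vertices. Its indicator vector is $\one_a$. In the SupSBM,
\[
\E E_{ij}=\begin{cases}a_e/n,&c_i=c_j,\\ b_e/n,&\text{otherwise},\end{cases}
\qquad
\E T_{ijl}=\begin{cases}a_t/n,&c_i=c_j=c_l,\\ b_t/n,&\text{otherwise},\end{cases}
\]
where $a_e\ge b_e\ge0$ and $a_t\ge b_t\ge0$ may depend on $n$. The misclustering rate $R$ of an estimate is the fraction of wrongly labeled vertices, minimized over permutations of the $k$ labels.

\section{Analysis of higher-order spectral clustering}\label{sec:analysis}

Choose deterministic weights $w_e,w_t\ge0$, not both zero and possibly depending on $n$, and let
\[
M=w_eA_E+w_tA_T .
\]
Let $W$ be $\sqrt n$ times an $n\times k$ matrix of orthonormal eigenvectors for the $k$ eigenvalues of $M$ that are largest in absolute value. The algorithm runs $(1+\epsilon)$-approximate $k$-means on the rows of $W$, with $\epsilon$ fixed, and obtains centers $\hat\mu_1,\dots,\hat\mu_k$. We require each vertex to be assigned to a nearest center, which can only lower the $k$-means cost. The main theorem of \citet{pmc} concerns $M=A_T$.

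\subsection{Motif adjacency matrices of superimposed random graphs}

\subsubsection{Notation and growth conditions}

Let $d_e=n\max\E E_{ij}$ and $d_t=n^2\max\E T_{ijl}$. In the SupSBM, $d_e=a_e$ and $d_t=na_t$. Define
\[
d=d_e+d_t,\qquad \tau=\frac{d^2}{n},\qquad D=d_t+d\tau,\qquad \Lambda=(1+\tau)D .
\]
Here $d$ is the scale of a degree and $\tau$ is that of the number of common neighbors of two vertices. The number of triangles at a vertex has scale $D$, of which $d_t$ is planted and $d\tau$ is imposed. Our standing assumption is
\begin{equation}\label{A}
D\gtrsim(\log n)^4,\qquad d=o(n).
\end{equation}
For comparison, \citet{pmc} assume
\begin{equation}\label{old}
(\log n)^8\lesssim d_t\lesssim n^{2/5-\epsilon},\qquad \log n\lesssim d_e\lesssim d_t/\log n .
\end{equation}

We use $\|\cdot\|$ for the Euclidean and spectral norms. A bound holds \emph{with overwhelming probability} (w.o.p.) if, for every fixed $r$, it holds with probability at least $1-n^{-r}$ for large $n$. Its implicit constants may depend on $r$.

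\subsubsection{Concentration bound for $A_T$}

The first result needs no block structure.

\begin{thm}\label{conc}
For any superimposed random graph satisfying \eqref{A}, w.o.p.,
\[
\|A_E-\E A_E\|\lesssim\sqrt d,\qquad
\|A_T-\E A_T\|\lesssim\sqrt\Lambda\asymp\Big(d_t+\frac{d^3}{n}+\frac{d^5}{n^2}\Big)^{1/2}.
\]
If all pairs have the same probability and all triples have the same probability, then $\E\|A_T-\E A_T\|^2\asymp\Lambda$.
\end{thm}

Thus the bound $O(\sqrt{d_t})$ of \citet[Theorem 6]{pmc} extends to $d_t\lesssim\sqrt n$ and $d_e^3\lesssim nd_t$, and in general no further. For $d_t=0$, both \citet{pmc} and \citet{gzc} ask whether their bounds can be improved. The theorem shows that the order is $(d^3/n)^{1/2}$ below $d\asymp\sqrt n$ and $(d^5/n^2)^{1/2}$ above it.

\subsection{The misclustering exponent under the SupSBM}

Put
\[
\delta_e=a_e-b_e,\qquad \delta_t=\frac{n(a_t-b_t)}k,\qquad \delta=\delta_e+\delta_t,\qquad \beta=b_e+nb_t,
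\]
\[
\tau_*=\frac{k\beta^2+3\beta\delta+\delta^2}{kn},\qquad u=w_e+\tau_*w_t .
\]
Since $d=\beta+\delta_e+k\delta_t$, we have $\tau\lesssim\tau_*\le\tau$ and $\tau-\tau_*\lesssim\tau\delta/d$. The exponent is
\begin{equation}\label{J}
J=\frac{\{u\delta_e+(u+w_t)\delta_t\}^2}{4k\,\{u^2d_e+(u+w_t)^2d_t+w_t^2\,d\tau\}} .
\end{equation}
The three terms in the denominator are the noise from the dyadic edges at a vertex, from its planted triangles, and from the remaining edges among its neighbors. The following is our main result.

\begin{thm}\label{main}
Consider the SupSBM under \eqref{A}, and suppose that $J\to\infty$. Spectral clustering of $M$ satisfies the following.
\begin{enumerate}
\item[(a)] If $J=O(\log n)$, then $\E R=\exp\{-(1+o(1))J\}$. If $J/\log n\to\infty$, then $R=0$ w.o.p.
\item[(b)] If $\liminf J/\log n>1$, then $\PP(R=0)\to1$.
\item[(c)] If $\limsup J/\log n<1$, then $J^{-1}\log R\to-1$ in probability. In particular, $\PP(R=0)\to0$.
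\end{enumerate}
\end{thm}

Under \eqref{old} we have $\tau\to0$ and $\tau\delta_e=o(\sqrt{d_t})$. For $M=A_T$, the exponent then reduces to
\[
J\sim\frac{n(a_t-b_t)^2}{4k^3a_t}.
\]
For fixed $k$, the main theorem of \citet{pmc} reads $R=O(1/J)$, and it guarantees exact recovery only when $J$ is at least of order $n$. Theorem~\ref{main} gives the rate $e^{-(1+o(1))J}$ and the threshold $\log n$, and shows that neither can be improved for this algorithm.

\subsection{The minimax rate under the SupSBM}

We now allow arbitrary estimators, which see $A_E$ and may use the parameters $k,a_e,b_e,a_t,b_t$. Let $\pi=d\tau/D$, the proportion of triangles that are imposed, and define
\begin{equation}\label{Jstar}
J^*=\frac{\delta_t^2}{8D}+\frac{(\delta_e+\pi\delta_t)^2}{4k(d_e+\pi d_t)} .
\end{equation}
We assume in addition that
\begin{equation}\label{B}
0<d_e=O(\sqrt n),\qquad 0<d_t=o(\sqrt n),\qquad \delta_e/d_e=O(\delta/d).
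\end{equation}
The last condition holds if $d_t=O(d_e)$. It also holds if $\delta_e/d_e=O(\delta_t/d_t)$, and in particular if only the triangles carry community structure.

Our estimator uses the coefficients
\[
\theta_1=\frac{\delta_e+\pi\delta_t}{d_e+\pi d_t},\qquad \theta_2=\frac{\delta_t-d_t\theta_1}{D},\qquad\theta_3=\frac{k\delta_t}{D},
\]
and the count $Y_{ijl}=A_{ij}A_{jl}A_{il}$. It has three steps.
\begin{enumerate}
\item Run spectral clustering on $A_E$ if $\delta^2/d\ge\delta_t^2/D$, and on $A_T$ otherwise.
\item Project each row of $W$ onto the ball of radius $2\sqrt k$, and call the result $\bar W$. Let $\hat z_a$ be the vector $k^{-1}\bar W\hat\mu_a$ minus its average entry.
\item Give vertex $v$ a label $a$ that maximizes $\Psi_v(\hat z_a)$, where
\[
\Psi_v(z)=(\theta_1-\tau\theta_2)(A_Ez)_v+\theta_2(A_Tz)_v+\theta_3\sum_{j<l}Y_{vjl}z_jz_l .
\]
\end{enumerate}
Here and below, $Y_{vjl}=0$ if two indices coincide.

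\begin{thm}\label{minimax}
Assume \eqref{A} and \eqref{B}, and let $J^*\to\infty$ with $J^*=O(\log n)$. Let $\mathcal C$ be the set of labelings with $|n_a-n/k|\le n/J^*$ for all $a$. Then
\[
\inf_{\hat c}\ \sup_{c\in\mathcal C}\ \E R=\exp\{-(1+o(1))J^*\},
\]
and the estimator above attains this rate.
\end{thm}

\subsection{Remarks}

\emph{The cost of imposed triangles.} Suppose that $\delta_e=0$ and $d=o(\sqrt n)$. Then
\[
J^*\sim\frac{\delta_t^2}{8(d_t+d_e^3/n)} .
\]
To first order, uninformative dyadic edges do no harm while $d_e^3\ll nd_t$, even if they far outnumber the other edges. Beyond that point they lower the exponent available to any estimator.

\emph{Edges or triangles.} For $M=A_E$ the exponent is $\delta^2/(4kd)$. If $\delta_e=0$ and $d_t=o(\min\{d,d\tau\})$, the exponent for $M=A_T$ is asymptotically larger by the factor $1+n/d^2$. Whenever $d\gg\sqrt n$, the two exponents are asymptotically equal.

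\emph{Optimality of spectral clustering.} The coefficients solve $d\theta_1+d_t\theta_2=\delta$ and $d_t\theta_1+D\theta_2=\delta_t$. Hence
\begin{equation}\label{I}
I:=\theta_1\delta+\theta_2\delta_t=\theta_1^2d_e+(\theta_1+\theta_2)^2d_t+\theta_2^2d\tau,
\qquad J^*=\frac I{4k}+\frac{(k-2)\delta_t^2}{8kD}.
\end{equation}
By the Cauchy--Schwarz inequality, $J\le I/(4k)$ for all weights. If $\delta_t/d_t\ge\delta_e/d_e$, the weights $w_t=\theta_2$ and $w_e=\theta_1-\tau_*\theta_2$ are nonnegative and give equality. In that case, under the hypotheses of Theorem~\ref{minimax}, weighted spectral clustering attains the minimax exponent for $k=2$. For $k\ge3$ it misses that exponent by the last term of \eqref{I}.

\section{Conclusion and future directions}\label{sec:end}

We have found the error exponent of higher-order spectral clustering under the SupSBM, from polylogarithmic triangle degrees to nearly linear degrees, and the minimax exponent under \eqref{B}. Theorems~\ref{main} and~\ref{minimax} do not cover a growing number of communities, although Theorem~\ref{conc} can be inserted in the Davis--Kahan bound of \citet{pmc} for any $k$. Triangle degrees below $(\log n)^4$ are not treated. We also leave open the minimax rate outside \eqref{B}, and a version of the refinement step that estimates its coefficients from the data.

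\section*{Appendix A}

We call pairs and triples of vertices \emph{atoms}. For an atom $\alpha$, let $X_\alpha$ be its Bernoulli variable and $p_\alpha=\E X_\alpha$. For a function $f$ of $X=(X_\alpha)$, let $\partial_\alpha f$ be its value at $X_\alpha=1$ minus its value at $X_\alpha=0$. Let $\F_v$ be the $\sigma$-field generated by the atoms not containing $v$. Put
\[
p=\frac dn,\qquad q=\frac{d_t}{n^2}\le \frac{p^2}{d},\qquad
\bar A_{ij}=\sum_{\alpha\supset\{i,j\}}X_\alpha,\qquad P_{ij}=\E\bar A_{ij}\le p .
\]
Let $L=1$ if $d\le n^{2/5}$ and $L=\tau+\log n$ otherwise, and set
\[
\sigma^2=w_e^2d+w_t^2\Lambda,\qquad \kappa=w_e+w_tL .
\]
Assumption \eqref{A} implies
\begin{equation}\label{scales}
d\gtrsim(\log n)^4,\qquad 1+\tau\lesssim L=o(d),\qquad \kappa(\log n)^2\lesssim\sigma .
\end{equation}
For the last relation when $d>n^{2/5}$, note that $\Lambda/L^2\gtrsim\min\{d,d\tau\}/(\log n)^2\ge n^{1/5}/(\log n)^2$.

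The next two lemmas reduce concentration to bounds on derivatives. By Markov's inequality, an event that holds w.o.p.\ also has, w.o.p., overwhelming conditional probability given any set of atoms. We may therefore apply the lemmas conditionally. In statements involving $t=O(\log n)$, constants may depend on the bound for $t/\log n$.

\begin{lem}\label{vec}
Let $f$ be a vector-valued function of the atoms with $\|\partial_\alpha f\|\le n^{O(1)}\Gamma$ always. Suppose that w.o.p.\ $\sum_\alpha p_\alpha\|\partial_\alpha f\|^2\lesssim V$ and $\max_\alpha\|\partial_\alpha f\|\lesssim\Gamma$. Then for $1\le t=O(\log n)$, with probability at least $1-2e^{-t}$,
\[
\|f-\E f\|\lesssim\sqrt{Vt}+\Gamma t .
\]
\end{lem}

\begin{lem}\label{mat}
Let $f$ take values in the symmetric $n\times n$ matrices. Put $B_\alpha=\partial_\alpha f$, $|B|_1=\sum_{i,j}|B_{ij}|$ and $\Omega_{ij}=\sum_\alpha p_\alpha|B_\alpha|_1|(B_\alpha)_{ij}|$. Suppose that $|B_\alpha|_1\le n^{O(1)}\Gamma$ always, and that w.o.p.
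\[
\max_\alpha|B_\alpha|_1\lesssim\Gamma,\qquad\max_{i,j}\Omega_{ij}\lesssim\Gamma^2,\qquad\max_i\sum_j\Omega_{ij}\lesssim V .
\]
Then w.o.p.\ $\|f-\E f\|\lesssim\sqrt V+\Gamma(\log n)^2$.
\end{lem}

\subsubsection*{Proof of Theorem \ref{conc}}

Call a triple \emph{exposed} to $\alpha$ if it shares a pair with $\alpha$ and each of its pairs not contained in $\alpha$ is an edge of $A$. Then $|\partial_\alpha Y_{ijl}|\le8$, and $\partial_\alpha Y_{ijl}=0$ unless $\{i,j,l\}$ is exposed to $\alpha$. Let $m_\alpha$ be the number of triples exposed to $\alpha$, and let $m_{\alpha l}$ be the number of them that contain $l$. Let $N_{ij}$ be the number of common neighbors of $i\ne j$ in $A$.

\begin{lem}\label{typ}
W.o.p., all degrees are $O(d)$, and for all $v\ne l$ and all $\alpha$ we have $\bar A_{vl}\lesssim\log n$, $N_{vl}\lesssim L$, $m_\alpha\lesssim L$ and
\begin{equation}\label{omega}
\sum_{\alpha\ni v}p_\alpha m_\alpha m_{\alpha l}\lesssim\frac\Lambda n+pN_{vl}^2+\tau(1+\tau)A_{vl},
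\qquad\sum_\alpha p_\alpha m_\alpha m_{\alpha l}\lesssim\Lambda .
\end{equation}
\end{lem}

We apply Lemma~\ref{mat}. For $f=A_E$, the matrix $B_\alpha$ has bounded entries and is supported on $\alpha\times\alpha$. Hence $\Omega_{ij}\lesssim p$, and we may take $V=d$ and $\Gamma=1$.

For $f=A_T$, we have $|B_\alpha|_1\lesssim m_\alpha\lesssim L$, and $\sum_j\Omega_{ij}\lesssim\Lambda$ by \eqref{omega}. If $\{i,j,l\}$ is exposed to an atom $\alpha\not\supset\{i,j\}$, then either $\alpha\supset\{i,l\}$ and $A_{jl}=1$, or the same holds with $i$ and $j$ exchanged. Therefore $\Omega_{ij}\lesssim L(pL+pd)\lesssim L^2$, and we may take $V=\Lambda$ and $\Gamma=L$. Both upper bounds now follow from \eqref{scales}.

In the homogeneous model, $\E Y_{123}\gtrsim q+p^3$. So the nonnegative integer $(A_T)_{12}$ has mean $m\gtrsim D/n$. It is nonzero with probability at most $p$. Its second moment is thus at least $\max\{m,m^2/p\}\gtrsim\Lambda/n$, and its variance is at least $1-p$ times its second moment. The squared spectral norm dominates the squared norm of a row, so $\E\|A_T-\E A_T\|^2\gtrsim\Lambda$. The reverse inequality follows from the upper bound, since $\|A_T\|\le8n^2$ always. \qed

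\subsubsection*{Proof of Theorem \ref{main}}

Put
\[
\lambda=\frac{u\delta+w_t\delta_t}k,\qquad \nu=\frac2k\{u^2d_e+(u+w_t)^2d_t+w_t^2d\tau\},\qquad\eta=\frac\sigma\lambda .
\]
Then $J=\lambda^2/(2\nu)$ and $\nu\asymp\sigma^2$, so $\eta\asymp J^{-1/2}\to0$. We use three lemmas. The first describes the mean.

\begin{lem}\label{mean}
Let $\beta_{ij}=\beta+\delta1\{c_i=c_j\}$. There is $\Phi_0=O(D/n^2)$ such that, uniformly over distinct $i,j,l$,
\begin{equation}\label{EY}
\E Y_{ijl}=\Phi_0+\frac{k\delta_t}{n^2}1\{c_i=c_j=c_l\}+\frac{\beta_{ij}\beta_{jl}\beta_{il}-\beta^3}{n^3}+o\Big(\frac{\delta_t+\tau\delta}{n^2}\Big).
\end{equation}
Moreover $\E M_{ij}\lesssim\sigma/\sqrt n$, and there is $h_0\ge0$ such that $\E M_{ij}=h_0+(k\lambda/n)(1\{c_i=c_j\}+o(1))$ for $i\ne j$.
\end{lem}

The second controls the effect of the atoms at one vertex. Let $M^v=\E[M\mid\F_v]$, let $Y_v$ be the matrix $(Y_{vjl})_{j,l}$, and let $\bar Y_v=\E[Y_v\mid\F_v]$.

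\begin{lem}\label{loo}
W.o.p., $\|\bar Y_v-\E Y_v\|\lesssim\sqrt\Lambda/n$. If $y,y'$ are $\F_v$-measurable vectors with $y_v=0$ and $\|y'\|_\infty\le1$, and $1\le t=O(\log n)$, then with probability $1-O(e^{-t})$,
\[
\|(M-M^v)y\|+w_t|y^T(Y_v-\bar Y_v)y'|\lesssim\sigma\Big(\sqrt{\frac tn}\,\|y\|+\frac{\|y\|_\infty}{\log n}\Big).
\]
\end{lem}

The third gives Gaussian tails with the exact variance. It holds for every superimposed random graph satisfying \eqref{A}. The indices $j,l$ in it are distinct from each other and from $v$.

\begin{lem}\label{md}
Let $Q=\sum_jy_j(A_E)_{vj}+\sum_{j<l}g_{jl}Y_{vjl}$, with deterministic coefficients $|y_j|\lesssim w_e$ and $|g_{jl}|\lesssim w_t$, where $g$ is symmetric. Define
\[
\ell_{vj}=y_j+\sum_lP_{vl}P_{jl}g_{jl},\qquad\ell_{vjl}=\ell_{vj}+\ell_{vl}+g_{jl},\qquad
\nu_Q=\sum_{\alpha\ni v}p_\alpha\ell_\alpha^2+\sum_{j<l}P_{vj}P_{vl}P_{jl}g_{jl}^2 .
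\]
For each fixed $K$ there is a decomposition $Q-\E Q=Q'+Q''$ with $|Q''|\le n^{O(1)}\sigma$ such that, uniformly for $\theta^2\sigma^2\le K\log n$ and $1\le t\le K\log n$,
\[
\log\E e^{\theta Q'}=\tfrac12\theta^2\{\nu_Q+o(\sigma^2)\},\qquad\PP\{|Q''|>o(\sigma\sqrt t)\}=O(e^{-t}).
\]
\end{lem}

\emph{Step 1: the eigenspaces.} For $i\ne j$, $\E M_{ij}$ depends only on $(c_i,c_j)$. Let $M^*$ be the block-constant matrix that agrees with $\E M$ off the diagonal. Let $U$ have columns $\one_a/\sqrt{n_a}$. By Lemma~\ref{mean}, $M^*=USU^T$ with
\begin{equation}\label{S}
S=h_0\,U^T\one\one^TU+\lambda I_k+o(\lambda),
\end{equation}
so all eigenvalues of $S$ are at least $(1-o(1))\lambda$. Put $Z=M-M^*$. By Theorem~\ref{conc} and the conditional Jensen inequality, w.o.p.\ $\|Z\|+\|M^v-M^*\|\lesssim\sigma$.

Let $\hat\Pi$ be the projection onto the $k$ leading eigenvectors of $M$, and let $\hat U=\hat\Pi U(U^T\hat\Pi U)^{-1/2}$. Define $\hat\Pi^v$ and $\hat U^v$ from $M^v$ in the same way, with $\hat U^v=U$ if the inverse does not exist. The sine theorem of \citet{dk} bounds the distance between two such projections by the norm of the residual divided by the spectral gap. Here it gives $\|\hat\Pi-UU^T\|+\|\hat\Pi^v-UU^T\|\lesssim\eta$ and $\|\hat\Pi-\hat\Pi^v\|\lesssim\|(M-M^v)\hat U^v\|/\lambda$.

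Rotating all rows and centers together does not affect the clustering, so we take $W=\sqrt n\hat U$. Put $W^v=\sqrt n\hat U^v$ and $W^*=\sqrt nU$. The map $\hat\Pi\mapsto\hat U$ is Lipschitz near $UU^T$. Hence, w.o.p.,
\begin{equation}\label{DK}
\|W-W^*\|+\|W^v-W^*\|\lesssim\eta\sqrt n,\qquad\|W-W^v\|\lesssim\|(M-M^v)W^v\|/\lambda .
\end{equation}

Let $\hat S=\hat U^TM\hat U$, so that $M\hat U=\hat U\hat S$ and $\|\hat S^{-1}\|\lesssim1/\lambda$. Then
\[
(I_n-UU^T)\hat U=(I_n-UU^T)Z\hat U\hat S^{-1},\qquad
S^{-1}U^T\hat U=U^T\hat U\hat S^{-1}+S^{-1}U^TZ\hat U\hat S^{-1}.
\]
We have $U^T\hat U=I_k+O(\eta)$, and the rows of $W^*$ are bounded. Writing a subscript $v$ for the $v$th row, we obtain
\begin{equation}\label{row}
W_v=W_v^*+(ZW)_v\hat S^{-1}+O(\eta),\qquad\hat S^{-1}=S^{-1}+O(\eta/\lambda).
\end{equation}

\emph{Step 2: expansion of one row.} Row $v$ of $M^v-\E M$ is the transpose of $w_t(\bar Y_v-\E Y_v)\one$. By Lemmas~\ref{mean} and~\ref{loo}, row $v$ of $M^v-M^*$ therefore has norm $O(\sigma/\sqrt n)$. Since $(M-M^v)_{vv}=0$, the bound of Lemma~\ref{loo} holds for $|(Zy)_v|$ for any $\F_v$-measurable $y$. For such $y$ it also holds for $\|(M-M^v)y\|$ after adding $\sigma|y_v|$.

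Apply these two bounds to the columns of $W^v$, $W^*$ and $W^v-W^*$. Put $\rho=\|W-W^v\|$ and $\mu=\max_j\|W_j\|\ge1$. With probability $1-O(e^{-t})$, \eqref{DK} gives
\begin{gather*}
\rho\lesssim\eta\big(\sqrt t+\|W_v\|+\rho+\mu/\log n\big),\qquad\|(ZW^*)_v\|\lesssim\sigma\sqrt t,\\
\|(Z(W-W^*))_v\|\le\|Z\|\rho+\|(Z(W^v-W^*))_v\|\lesssim\sigma\big(\rho+\eta\sqrt t+\mu/\log n\big).
\end{gather*}
The term $\eta\rho$ in the first inequality can be absorbed on the left. Substituting in \eqref{row},
\[
\|W_v-W_v^*-(ZW^*)_vS^{-1}\|\lesssim\eta\big(1+\eta\sqrt t+\eta\|W_v\|+\mu/\log n\big).
\]
Take $t$ to be a large multiple of $\log n$ and maximize over $v$. This shows that w.o.p.\ $\mu\lesssim\sqrt{\log n}$. Now let $1\le t\lesssim\min\{J,\log n\}$, so that $\eta\sqrt t\lesssim1$. Then, with probability $1-O(e^{-t})$,
\begin{equation}\label{exp}
W_v=W_v^*+(ZW^*)_vS^{-1}+O(\eta),\quad\|(ZW^*)_v\|\lesssim\sigma\sqrt t,\quad\|W_v\|+\|W-W^v\|\lesssim1 .
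\end{equation}

\emph{Step 3: the centers.} By \eqref{DK}, the $k$-means cost is $O(\eta^2n)$. Each community thus has a vertex whose row is within $O(\eta)$ of both its center and its row of $W^*$. After relabeling, $\hat\mu_a=\sqrt k\,e_a+o(1)$, where $e_a$ is a coordinate vector. All but $O(\eta^2n)$ vertices are then labeled correctly, so this relabeling is the optimal permutation in the definition of $R$.

If $J/\log n\to\infty$, take $t$ to be a large multiple of $\log n$ in \eqref{exp}. W.o.p., $W_v=W_v^*+o(1)$ for all $v$, and $R=0$.

From now on let $J=O(\log n)$ and $t=3J$. Let $c_v=a\ne b$, and define
\[
x=\frac nk\Big(\frac{\one_a}{n_a}-\frac{\one_b}{n_b}\Big),\qquad\xi_{vb}=\frac{((M-\E M)x)_v}\lambda .
\]
Then $x=W^*\gamma$ with $\gamma=(e_a-e_b)/\sqrt k+o(1)$. Since $\one^Tx=0$, \eqref{S} gives $S^{-1}\gamma=(\gamma+o(1))/\lambda$. By \eqref{exp}, with probability $1-O(e^{-3J})$,
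\begin{equation}\label{dec}
\|W_v-\hat\mu_b\|^2-\|W_v-\hat\mu_a\|^2=2kW_v\gamma+o(1)=2k(1+\xi_{vb})+o(1).
\end{equation}

\emph{Step 4: the exponent.} Apply Lemma~\ref{md} to $Q=(Mx)_v$, for which $y=w_ex$ and $g_{jl}=w_t(x_j+x_l)$. We have $P_{ij}=p\{1+O(\delta/d+1/n)\}$ and $\one^Tx=0$. Hence, up to errors $O(w_t\tau(\delta/d+1/n))$,
\[
\ell_{vj}=ux_j,\qquad\ell_{vjl}=(u+w_t)(x_j+x_l).
\]
Also $p_{vj}=(d_e+O(\delta_e))/n$, $p_{vjl}=(d_t+O(\delta_t))/n^2$, $\|x\|^2\sim2n/k$ and $\sum_{j<l}(x_j+x_l)^2\sim2n^2/k$. It follows that
\[
\nu_Q=\nu+o(\sigma^2)+O((u+w_t)\lambda)=(1+o(1))\nu,
\]
because $u+w_t\lesssim\kappa\lesssim\sigma/(\log n)^2$ and $\lambda\lesssim\sigma\sqrt{\log n}$.

Thus $J^{-1}\log\E\exp(\theta JQ'/\lambda)\to\theta^2/4$ for $|\theta|\le4$, if $K$ is large enough. Moreover $Q''=o(\lambda)$ with probability $1-O(e^{-3J})$. The G\"artner--Ellis theorem gives, for each fixed $z\in(0,3/2]$,
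\begin{equation}\label{tail}
\PP(\xi_{vb}\le-z)=\exp\{-(z^2+o(1))J\}.
\end{equation}
By \eqref{dec} and \eqref{tail} with $z$ close to $1$, vertex $v$ is misclustered with probability $e^{-(1+o(1))J}$. All estimates are uniform in $v$, which proves (a). Part (b) follows from (a) and $\PP(R>0)\le n\E R$, applied along subsequences.

\emph{Step 5: part (c).} Markov's inequality gives the upper bound on $R$. For the lower bound, fix a small $s>0$. Let $\psi$ equal $1$ on $(-\infty,-1-2s]$, equal $0$ on $[-1-s,\infty)$, and be linear in between. Put $f=\sum_{v:c_v=1}\psi(\xi_{v2})$. By \eqref{tail}, $\E f\ge ne^{-((1+2s)^2+o(1))J}$.

On the event of Lemma~\ref{typ}, $|\partial_\alpha\xi_{v2}|\lesssim(w_e1\{v\in\alpha\}+w_tm_{\alpha v})/\lambda=o(1)$. So only vertices with $\xi_{v2}\le-1$ contribute to $\partial_\alpha f$. Since $\sum_vm_{\alpha v}=3m_\alpha$, \eqref{omega} yields
\[
\sum_\alpha p_\alpha(\partial_\alpha f)^2\lesssim\frac1{s^2\lambda^2}\sum_{v:\,\xi_{v2}\le-1}\sum_\alpha p_\alpha\big(w_e^21\{v\in\alpha\}+w_t^2m_\alpha m_{\alpha v}\big)\lesssim\frac{\eta^2}{s^2}\#\{v:\xi_{v2}\le-1\},
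\]
where $v$ ranges over community $1$. By the Efron--Stein inequality, $\operatorname{Var}f\le ne^{-(1+o(1))J}+1$. For small $s$ this is $o((\E f)^2)$, since $\limsup J/\log n<1$.

Every vertex contributing to $f$ is misclustered unless \eqref{dec} fails for it. The expected number of such exceptions is $O(ne^{-3J})=o(\E f)$. Hence $nR\ge\E f/2$ with probability tending to one. Letting $s\to0$ proves (c). \qed

\subsubsection*{Proof of Theorem \ref{minimax}}

By \eqref{B}, $\theta_1\le\delta_e/d_e+\delta_t/d\lesssim\delta/d$. Also $\delta_e+\pi\delta_t=\delta-\delta_td_t/D$ and $d_t^2\le dD$. These facts give
\begin{equation}\label{order}
J^*\asymp\delta^2/d+\delta_t^2/D .
\end{equation}
In particular $\delta=o(d)$, $\delta_e=o(d_e)$ and $\tau_*\sim\tau$. In this proof, Lemmas~\ref{loo} and~\ref{md} are used with $w_e=\sqrt{J^*/d}$ and $w_t=\sqrt{J^*/D}$. Since $\tau=O(1)$,
\[
\sigma^2\asymp J^*,\qquad\theta_1+\tau w_t\lesssim w_e,\qquad|\theta_2|+\theta_3\lesssim w_t,\qquad w_e\delta+w_t(\delta_t+\tau\delta)\lesssim J^* .
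\]

\emph{Upper bound.} Fix $v$ and take $t=2J^*$. We discard events of probability $O(e^{-t})$. By \eqref{order}, the initial clustering has exponent $J\gtrsim J^*$, so \eqref{DK}, \eqref{exp} and $\hat\mu_a=\sqrt k\,e_a+o(1)$ hold for it.

Let $\zeta_a$ be column $a$ of $k^{-1/2}\bar W$ minus its average. Define $\zeta_a^v$ from $W^v$ in the same way, and let $z_a=\one_a-(n_a/n)\one$. All these vectors have bounded entries and are orthogonal to $\one$. Projection onto a ball is a contraction, so
\begin{equation}\label{soft}
\|\zeta_a-\zeta_a^v\|\lesssim1,\qquad\|\zeta_a^v-z_a\|=o(\sqrt n),\qquad\hat z_a=\zeta_a+\sum_bo(1)\,\zeta_b .
\end{equation}

For vectors $y,y'$ with bounded entries, put $\mathcal B(y,y')=w_e|(A_Ey)_v|+w_t|y^TY_vy'|$. We need two bounds on it. First, Theorem~\ref{conc} and Lemma~\ref{mean} show that row $v$ of $w_eA_E+w_tA_T$ has norm $O(\sigma)$. Thus $\mathcal B(y,y')\lesssim\sqrt{J^*}\,\|y\|$ for all such $y,y'$.

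Second, suppose that $y,y'$ are also $\F_v$-measurable and $y\perp\one$. Lemma~\ref{mean} gives
\[
|((\E A_E)y)_v|\lesssim\frac{\delta\|y\|}{\sqrt n}+p,\qquad|y^T(\E Y_v)y'|\lesssim\frac{(\delta_t+\tau\delta)\|y\|}{\sqrt n}+\frac Dn .
\]
Lemma~\ref{loo}, applied separately with weights $(w_e,0)$ and $(0,w_t)$, then gives $\mathcal B(y,y')\lesssim J^*(\|y\|/\sqrt n+o(1))$.

Note that $(A_Ty)_v=y^TY_v\one$. Using \eqref{soft}, expand $\Psi_v(\hat z_a)$ in the finitely many vectors $z_b$, $\zeta_b^v-z_b$ and $\zeta_b-\zeta_b^v$. The first bound handles every term containing some $\zeta_b-\zeta_b^v$, and the second handles the other error terms. We obtain $\Psi_v(\hat z_a)=\Psi_v(z_a)+o(J^*)$.

Let $c_v=a\ne b$ and $Q=\Psi_v(z_a)-\Psi_v(z_b)$. Put $x=z_a-z_b$ and $h=z_az_a^T-z_bz_b^T$. Then $Q$ has the form in Lemma~\ref{md}, with $y=(\theta_1-\tau\theta_2)x$ and $g_{jl}=\theta_2(x_j+x_l)+\theta_3h_{jl}$. We have $h\one=0$ and, up to errors $o(n^2)$,
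\[
\sum_{j<l}h_{jl}^2=\frac{(k-2)n^2}{k^3},\qquad\sum_{j<l:\,c_j=c_l=a}h_{jl}=\frac{(k-2)n^2}{2k^3},\qquad\sum_{j<l:\,c_j=c_l}h_{jl}=0 .
\]
Since $\delta=o(d)$, we may replace $\beta_{vj}\beta_{vl}\beta_{jl}-\beta^3$ in \eqref{EY} by its linear part in $\delta$. Lemma~\ref{mean} and \eqref{I} now give
\[
\E Q=\frac{\theta_1\delta+\theta_2\delta_t}k+\frac{(k-2)\theta_3\delta_t}{2k^2}+o(J^*)=(4+o(1))J^* .
\]
Furthermore, $\ell_{vj}=\theta_1x_j+o(w_e)$ and $\ell_{vjl}=(\theta_1+\theta_2)(x_j+x_l)+\theta_3h_{jl}+o(w_e)$. Therefore
\[
\nu_Q=\frac{2I}k+\frac{(k-2)\theta_3^2D}{k^3}+o(J^*)=(8+o(1))J^* .
\]
Lemma~\ref{md} and the Chernoff bound with $\theta=-1/2$ give $\PP\{Q\le o(J^*)\}\le e^{-(1+o(1))J^*}$. Summing over $b$ and averaging over $v$ proves the upper bound.

\emph{Lower bound: reduction to a test.} Start from a labeling that is as balanced as possible. Choose $m=\lfloor n/(2J^*)\rfloor$ vertices and relabel them independently and uniformly from $\{1,2\}$. All resulting labelings lie in $\mathcal C$. Since $m=o(n)$, the loss $R$ between two of them is their Hamming distance divided by $n$. Replacing an estimate by a closest member of this family at most doubles its loss. As $\log(n/m)=o(J^*)$, it suffices to prove the following: when all other labels are known, any test of $c_v=1$ against $c_v=2$ has error probabilities summing to at least $e^{-(1+o(1))J^*}$.

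Condition on the triples not containing $v$, whose law does not depend on $c_v$. We may assume that they generate a graph with all degrees $O(d)$. Let $\chi_{jl}$ indicate that $\{j,l\}$ is \emph{not} an edge of that graph.

For $s\in[0,1]$, let $\PP_s$ be the law under which the remaining atoms are independent, with probabilities interpolating linearly between $c_v=2$ and $c_v=1$. Their nonzero derivatives in $s$ are
\[
\dot p_{vj}=\frac{\delta_ex_j}n,\qquad\dot p_{vjl}=\frac{k\delta_th_{jl}}{n^2},\qquad\text{where now }x=\one_1-\one_2,\quad h=\one_1\one_1^T-\one_2\one_2^T .
\]
Pass to a subsequence along which $\pi\to\pi_0$ and $d_e/d$ converges. If $\pi_0<1$, then $d_t\asymp D$, so $\delta_t=o(d_t)$ by \eqref{order}. If $\pi_0>0$, then $d_t^3\lesssim d^3d_t^2/n=o(d^3)$, so $d_e\sim d$ and $d_e^3/n\asymp D$.

\emph{Lower bound: exchanging a triangle for three edges.} Let $\G$ be the event that no planted triangle at $v$ shares a pair with any other present atom. A first moment bound gives $\PP_s(\G^c)\lesssim qnd+n^2qp\lesssim d_td/n=o(1)$.

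Take a configuration in $\G$ with $T_{vjl}=1$. Delete this triple and insert its three pairs as dyadic edges. This is a bijection onto the configurations in $\G$ with $\chi_{jl}E_{vj}E_{vl}E_{jl}=1$, and it preserves $A_E$. Consequently, for every event $B$ determined by $A_E$,
\begin{equation}\label{switch}
\E_s[T_{vjl}1_{B\cap\G}]=p_{vjl}\,\E_s[r_{jl}E_{vj}E_{vl}E_{jl}1_{B\cap\G}],\qquad
r_{jl}=\frac{\chi_{jl}}{1-p_{vjl}}\prod_{e\in\{vj,vl,jl\}}\frac{1-p_e}{p_e}.
\end{equation}

Let $\varphi(s)=\PP_s(B\cap\G)$. For $0<s<1$, we have $\varphi'(s)=\E_s[(G_e+G_t)1_{B\cap\G}]$. Here $G_e$ and $G_t$ are the sums of $\dot p_\alpha(X_\alpha-p_\alpha)/\{p_\alpha(1-p_\alpha)\}$ over the pairs and the triples with $\dot p_\alpha\ne0$. Applying \eqref{switch} to the part $\pi_0G_t$ gives $\varphi'(s)=\E_s[G1_{B\cap\G}]$, where
\[
G=(1-\pi_0)G_t+G_e+\pi_0\sum_{j<l}\frac{\dot p_{vjl}}{1-p_{vjl}}\big(r_{jl}E_{vj}E_{vl}E_{jl}-1\big).
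\]
Only $O(nd)$ pairs have $\chi_{jl}=0$, so $\E_sG=O(\delta_tp)=o(1)$.

The term $(1-\pi_0)G_t$ is independent of the rest of $G$. It is either zero or a sum of independent centered variables that are uniformly $o(1)$, and its variance is $(1+o(1))(1-\pi_0)^2\delta_t^2/d_t$. If $\pi_0=0$, the rest is $G_e$, which is also such a sum and has variance $(1+o(1))2\delta_e^2/(kd_e)$. If $\pi_0>0$, the rest is, up to a constant, a statistic as in Lemma~\ref{md} for the graph of dyadic edges alone. That graph satisfies \eqref{A}, and the coefficients are
\[
y_j=(1+o(1))\frac{\delta_ex_j}{d_e},\qquad g_{jl}=(1+o(1))\frac{\pi_0k\delta_t\chi_{jl}h_{jl}}{d\tau},\qquad\ell_{vj}=\frac{(\delta_e+\pi_0\delta_t)x_j}{d_e}+o(w_e).
\]
In either case $G=G'+G''$, where, uniformly for $0<s<1$ and $|\theta|\le1$,
\[
\log\E_se^{\theta G'}=\frac{\theta^2}2\Big\{\frac{2(\delta_e+\pi_0\delta_t)^2}{kd_e}+\frac{\pi_0^2\delta_t^2}{d\tau}+\frac{(1-\pi_0)^2\delta_t^2}{d_t}+o(J^*)\Big\}.
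\]
Integrating the tail bound of Lemma~\ref{md} over $t\ge3J^*$ shows that $\E_s[|G''|1_{B\cap\G}]\le o(J^*)\{\varphi(s)+e^{-3J^*}\}$.

The second and third terms in braces sum to $(1+o(1))\delta_t^2/D$. If $d_e\asymp d$, then $\pi d_t=o(d_e)$, and the first term equals eight times the last term of \eqref{Jstar}, up to $o(J^*)$. If $d_e=o(d)$, then $\pi_0=0$, and the first term is $O(d_e\delta^2/d^2)=o(J^*)$. Thus $\log\E_se^{\theta G'}\le(4+o(1))\theta^2J^*$.

\emph{Lower bound: integration.} Put $\psi=-(\log\varphi)/J^*$ and fix a small $\gamma>0$. For $0<\theta\le1$, Jensen's inequality gives
\[
\big|\E_s[G'\mid B\cap\G]\big|\le J^*\{\psi/\theta+(4+o(1))\theta\}.
\]
Taking $\theta=\frac12\sqrt{\psi+\gamma}$, we get $|\psi'|\le(4+o(1))\sqrt{\psi+\gamma}$ as long as $\psi\le2$. So $\sqrt{\psi+\gamma}$ has derivative at most $2+o(1)$ in absolute value there.

For any test, one of its two decision regions $B$ has $\varphi(1/2)\ge1/3$, and hence $\psi(1/2)=o(1)$. Integrating from $s=1/2$ shows that $\psi(0)$ and $\psi(1)$ are both at most $(1+\sqrt\gamma)^2+o(1)$. Under one of the two hypotheses, $B$ is the event of error. Letting $\gamma\to0$ completes the proof. \qed

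\section*{Appendix B}

In the first two proofs, $X^s$ is obtained from $X$ by resampling each coordinate independently with probability $s$. The pair $(X,X^s)$ is exchangeable.

\subsubsection*{Proof of Lemma \ref{vec}}

We use the covariance representation \citep[see][]{bgh}
\[
\operatorname{Cov}(\phi,g)=\int_0^1\sum_\alpha p_\alpha(1-p_\alpha)\,\E[\partial_\alpha\phi(X^s)\,\partial_\alpha g(X)]\,ds .
\]
To verify it, expand both functions in the orthogonal products $\prod_{\alpha\in\mathcal I}(X_\alpha-p_\alpha)$. A nonempty set $\mathcal I$ receives the weight $\int_0^1|\mathcal I|(1-s)^{|\mathcal I|-1}ds=1$.

Enlarge $V$ and $\Gamma$ by constant factors so that the two hypotheses hold with constant one outside an event of probability $n^{-r}$, with $r$ large. By the Efron--Stein inequality, $\E\|f-\E f\|\le\sqrt V+\Gamma$. Let $\phi=\|f-\E f\|-\E\|f-\E f\|$, so that $|\partial_\alpha\phi|\le\|\partial_\alpha f\|$.

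For $0\le\theta\le\theta_0=\min\{\sqrt{t/V},1/\Gamma\}$, put $g=\exp(\min\{\theta\phi,2t\})$ and $m(\theta)=\E g$. Then $g\le n^{O(1)}$ always, and $|\partial_\alpha g|\le2\theta|\partial_\alpha\phi|g$ on the good event. The representation and the Cauchy--Schwarz inequality give, for almost every $\theta$,
\[
m'(\theta)\le\E[\phi g]\le2\theta Vm(\theta)+\Gamma .
\]
The last term covers the event that $X$ or $X^s$ is not good. Hence $m(\theta_0)\le(1+\Gamma\theta_0)e^{\theta_0^2V}\le2e^t$, and $\PP(\phi\ge2t/\theta_0)\le2e^{-t}$. \qed

\subsubsection*{Proof of Lemma \ref{mat}}

We use the following consequence of the sharp matrix concentration theorem of \citet[Section 2.3.2]{bvh}. In their notation, it follows by inserting $\|X_{\rm free}\|\le2\sigma(X)$ and $\sigma_*(X)\le v(X)$.

\begin{prop}\label{bvh}
Let $Z$ be a sum of independent centered symmetric $n\times n$ matrices, each of norm at most $\varrho$. Let $s_1^2=\|\E Z^2\|$, and let $s_2^2$ be the norm of the covariance matrix of the entries of $Z$. There is a universal $C$ such that, with probability at least $1-2ne^{-t}$,
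\[
\|Z\|\le2s_1+C\big\{\sqrt{s_1s_2}\,(\log n)^{3/4}+s_2t^{1/2}+\varrho^{1/3}s_1^{2/3}t^{2/3}+\varrho t\big\}.
\]
\end{prop}

Define
\[
\zeta_\alpha=\frac{(1-X_\alpha^s)(X_\alpha-sp_\alpha)}{s(1-sp_\alpha)},\qquad Z_s=\sum_\alpha\zeta_\alpha B_\alpha(X^s).
\]
Since $p_\alpha\le1/2$, direct calculation gives
\[
\E[\zeta_\alpha\mid X]=X_\alpha-p_\alpha,\qquad\E[\zeta_\alpha\mid X^s]=0,\qquad\E[\zeta_\alpha^2\mid X^s]\le2p_\alpha/s,\qquad|\zeta_\alpha|\le1/s .
\]
The function $\E[f(X^s)\mid X]$ is the multilinear extension of $f$ at the point $((1-s)X_\alpha+sp_\alpha)_\alpha$. Also, $B_\alpha$ does not depend on coordinate $\alpha$. Differentiating in $s$ therefore gives
\begin{equation}\label{lin}
f(X)-\E f=\int_0^1\sum_\alpha(X_\alpha-p_\alpha)\E[B_\alpha(X^s)\mid X]\,ds=\int_0^1\E[Z_s\mid X]\,ds .
\end{equation}

Given $X^s$, the summands of $Z_s$ are independent and centered. The absolute sum of row $i$ of $\sum_\alpha p_\alpha B_\alpha^2$ is at most $\sum_j\Omega_{ij}$. The absolute sum of row $(i,j)$ of the covariance matrix of $Z_s$ is at most $2\Omega_{ij}/s$. So w.o.p.\ Proposition~\ref{bvh} applies with $s_1\lesssim\sqrt{V/s}$, $s_2\lesssim\Gamma/\sqrt s$ and $\varrho\lesssim\Gamma/s$. Take $t$ to be a large multiple of $\log n$ and use Young's inequality. For each $s$, with probability at least $1-n^{-r}$,
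\[
\|Z_s\|\le z_s:=C_r\big\{s^{-2/3}(\sqrt V+\Gamma(\log n)^2)+s^{-1}\Gamma\log n\big\}.
\]

Suppose that $|B_\alpha|_1\le n^C\Gamma$ always, and let $s_0=n^{-C-3}$. The range $s<s_0$ contributes at most $\Gamma$ to \eqref{lin}. Hence
\[
\|f-\E f\|\le\Gamma+\int_{s_0}^1z_s\,ds+\int_{s_0}^1\E[(\|Z_s\|-z_s)_+\mid X]\,ds .
\]
The first integral is $O(\sqrt V+\Gamma(\log n)^2)$. The second has expectation at most $n^{2C+6-r}\Gamma$. Markov's inequality finishes the proof, since $r$ is arbitrary. \qed

\subsubsection*{Proof of Lemma \ref{typ}}

The bounds on degrees and on $\bar A_{vl}$ are Chernoff bounds. Fix $v$, and let $H\le A$ be the simple graph generated by the atoms not containing $v$. An edge $\{j,l\}$ of $A$ that avoids $v$ and is not in $H$ has $T_{vjl}=1$. Hence, for $l\ne v$,
\begin{equation}\label{Nbar}
N_{vl}\le\bar N_l:=\sum_{\alpha\ni v}X_\alpha\gamma_{\alpha l},\qquad\gamma_{\alpha l}=\sum_{j\in\alpha\setminus v}H_{jl}+1\{|\alpha|=3,\ l\in\alpha\}\le2 .
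\end{equation}
When $H$ has degrees $O(d)$, we have $\sum_{\alpha\ni v}p_\alpha\gamma_{\alpha l}\lesssim\tau$ and $\sum_l\gamma_{\alpha l}\lesssim d$. The Chernoff bound gives $\PP(\bar N_l\ge x\mid\F_v)\le(C\tau/x)^{x/2}$. So w.o.p.\ $\bar N_l\lesssim L$, in both cases of the definition of $L$. It follows that
\begin{equation}\label{malpha}
m_\alpha\le1\{|\alpha|=3\}+\sum_{\{i,j\}\subset\alpha}N_{ij}\lesssim L .
\end{equation}

Next we show that w.o.p., for all $v\ne l$,
\begin{equation}\label{walks}
\sum_{j\ne v}N_{vj}A_{jl}\lesssim d(1+\tau),\qquad\sum_{j\ne v}N_{vj}^2\lesssim d^2(1+\tau),\qquad\sum_{j\ne v}N_{vj}\lesssim d^2 .
\end{equation}
The first sum counts walks $v,i,j,l$ with $j\ne v$. There are $O(d)$ with $i=l$. If $H_{ij}=0$, then $T_{vij}=1$, which leaves at most $N_{vl}$ choices of $j$ and then $\bar A_{vj}$ choices of $i$. If $H_{jl}=0$, there are at most $\bar A_{vl}$ choices of $j$ and then $N_{vj}$ choices of $i$. These two cases contribute $O(L\log n)$.

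The remaining walks number at most $\sum_{i\ne v,l}\bar A_{vi}(H^2)_{il}$. Given $\F_v$, this is w.o.p.\ a sum of independent terms of size $O(L)$, with mean $O(pd^2)$. So it is $O(d\tau+L\log n)$. This proves the first bound in \eqref{walks}. Summing it over the neighbors $l$ of $v$ gives the second, and the degree bound gives the third.

We now split the first sum in \eqref{omega} into three parts, and bound each with \eqref{malpha} and \eqref{walks}. For atoms containing $l$ we use $m_{\alpha l}\le m_\alpha$. They contribute at most a constant times
\[
pN_{vl}^2+q\sum_{j\ne v,l}(1+N_{vj}^2+N_{lj}^2)\lesssim pN_{vl}^2+\frac{d_t(1+\tau)^2}n\le pN_{vl}^2+\frac\Lambda n .
\]
For $l\notin\alpha$ we have $m_{\alpha l}=\sum_{\{i,j\}\subset\alpha}A_{il}A_{jl}$. The pairs $\{i,j\}$ containing $v$ contribute at most
\[
A_{vl}\sum_{j\ne v}A_{jl}\sum_{\alpha\supset\{v,j\}}p_\alpha m_\alpha\lesssim A_{vl}\sum_{j\ne v}A_{jl}\,p(N_{vj}+1+\tau)\lesssim\tau(1+\tau)A_{vl}.
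\]
The pairs avoiding $v$ contribute at most
\[
q\sum_{i<j;\ i,j\ne v}A_{il}A_{jl}(1+N_{ij}+N_{vi}+N_{vj})\lesssim qd^2(1+\tau)\le\Lambda/n .
\]
This proves the first bound in \eqref{omega}. Every atom contains a vertex $v\ne l$, so summing over $v$ proves the second. \qed

\subsubsection*{Proof of Lemma \ref{mean}}

The value of $Y_{ijl}$ is determined by seven independent indicators. One is $T_{ijl}$, with mean $q'$. Three are the dyadic edges, with means $e_1,e_2,e_3$. The other three record whether each pair lies in a planted triangle other than $\{i,j,l\}$, and have means $f_1,f_2,f_3$. Thus $\E Y_{ijl}$ is a fixed multilinear polynomial $\Phi$ of these seven means. The counting rule gives
\[
\frac{\partial\Phi}{\partial q'}=1+O(p),\qquad\frac{\partial\Phi}{\partial e_1},\ \frac{\partial\Phi}{\partial f_1}=(e_2+f_2)(e_3+f_3)+O(p^3+q),
\]
and likewise for the other pairs. So $\Phi-q'-\prod_m(e_m+f_m)$ has derivative $o(1)$ in $q'$ and derivatives $o(p^2)$ in the other variables.

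Let $\Phi_0$ be the value of $\Phi$ when all pairs have probability $b_e/n$ and all triples have probability $b_t/n$. At that point, $e_m+f_m=(1+o(1))\beta/n$. Relative to it, $q'$ increases by $k\delta_t/n^2$ for a triple inside a community. For a pair inside a community, $e_m$ increases by $\delta_e/n$ and $f_m$ by $(1+o(1))\delta_t/n$. Nothing else changes. The mean value theorem gives \eqref{EY}.

Sum \eqref{EY} over $l$. Up to $o((\delta_t+\tau\delta)/n)$, the value of $\E(A_T)_{ij}$ for any pair inside a community exceeds its value for any other pair by
\[
\frac{\delta_t}n+\frac{(\beta+\delta)^3+(k-3)(\beta+\delta)\beta^2-(k-2)\beta^3}{kn^2}=\frac{\delta_t+\tau_*\delta}n .
\]
The corresponding difference for $A_E$ is $(1+o(1))\delta/n$. This gives the formula for $\E M_{ij}$, with $h_0$ its value for one fixed pair from different communities. Finally, $\E M_{ij}\lesssim(w_ed+w_tD)/n\lesssim\sigma/\sqrt n$, because $D^2\le d\Lambda$. \qed

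\subsubsection*{Proof of Lemma \ref{loo}}

For $\alpha\not\ni v$, the matrix $\partial_\alpha\bar Y_v$ is supported on $\alpha\times\alpha$. Its entries are at most $8\PP(A_{vj}A_{vl}=1)\le8(p^2+q)\lesssim p^2$ in absolute value. Lemma~\ref{mat}, applied as for $A_E$, gives $\|\bar Y_v-\E Y_v\|\lesssim p^2\sqrt d\le\sqrt\Lambda/n$.

For the second claim, condition on $\F_v$, and let $f$ be $My$ or $w_ty^TY_vy'$. For $\alpha\ni v$, we have $\|\partial_\alpha f\|\lesssim w_e\sum_{l\in\alpha}|y_l|+w_t\sum_lm_{\alpha l}|y_l|$. W.o.p., this is $O(\kappa\|y\|_\infty)$. The Cauchy--Schwarz inequality and \eqref{omega} give
\begin{equation}\label{Vy}
\sum_{\alpha\ni v}p_\alpha\|\partial_\alpha f\|^2\lesssim\frac{\sigma^2\|y\|^2}n+w_t^2\tau(1+\tau)\sum_{l\ne v}\bar A_{vl}y_l^2+w_t^2\,p\,\phi,\qquad\phi=\sum_{l\ne v}\bar N_l^2y_l^2,
\end{equation}
with $\bar N_l$ from \eqref{Nbar}. By the Chernoff bound, w.o.p.\ $\sum_l\bar A_{vl}y_l^2\lesssim p\|y\|^2+\|y\|_\infty^2\log n$.

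The estimates following \eqref{Nbar} give $\E[\phi\mid\F_v]\lesssim\tau(1+\tau)\|y\|^2$. They also give, w.o.p.,
\[
|\partial_\alpha\phi|\lesssim L\sum_l\gamma_{\alpha l}y_l^2\lesssim Ld\|y\|_\infty^2,\qquad\sum_{\alpha\ni v}p_\alpha(\partial_\alpha\phi)^2\lesssim L^2d\tau\|y\|^2\|y\|_\infty^2 .
\]
Lemma~\ref{vec} and the inequality between arithmetic and geometric means yield, w.o.p.,
\[
\phi\lesssim\tau(1+\tau)\|y\|^2+\frac{L^2d}{1+\tau}\|y\|_\infty^2\log n .
\]
So \eqref{Vy} is $O(\sigma^2\|y\|^2/n+\kappa^2\|y\|_\infty^2\log n)$. A second use of Lemma~\ref{vec} bounds $\|f-\E[f\mid\F_v]\|$ by a multiple of $\sigma\sqrt{t/n}\,\|y\|+\kappa\|y\|_\infty\log n$. Now apply \eqref{scales}. \qed

\subsubsection*{Proof of Lemma \ref{md}}

Let $\N$ be the set of neighbors of $v$, and let $\N_2=\{j:\bar A_{vj}\ge2\}$. Both are determined by the atoms containing $v$. We have $\E|\N_2|\le np^2=o(d)$ and $|\E A_{vl}-P_{vl}|\le p^2$. Apply Lemma~\ref{vec} with $V=d$ and $\Gamma=1$. W.o.p., $|\N|\lesssim d$ and $|\N_2|=o(d)$. Likewise, for each deterministic bounded sequence $(x_l)$, w.o.p.\ $\sum_{l\in\N}x_l=\sum_lP_{vl}x_l+o(d)$. Using this for $O(n)$ sequences gives, w.o.p.\ and uniformly in $j$,
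\begin{align}
\sum_{l\in\N}P_{jl}g_{jl}&=\sum_lP_{vl}P_{jl}g_{jl}+o(w_t\tau),\label{star1}\\
\sum_{j<l;\ j,l\in\N}P_{jl}g_{jl}^2&=\sum_{j<l}P_{vj}P_{vl}P_{jl}g_{jl}^2+o(w_t^2d\tau).\label{star2}
\end{align}
For \eqref{star2}, treat the inner sum first and the outer sum second. Let $\tilde Q$ and $\tilde Y_{jl}$ be the conditional expectations of $Q$ and $Y_{vjl}$ given the atoms containing $v$. We approximate $\tilde Q-\E Q$ and $Q-\tilde Q$ by linear functions in turn.

\emph{Atoms containing $v$.} We have $\tilde Y_{jl}=0$ unless $j,l\in\N$, and $\tilde Y_{jl}\lesssim p+T_{vjl}$ always. If $j,l\in\N\setminus\N_2$, then $\tilde Y_{jl}$ equals $1+O(p)$ when $T_{vjl}=1$ and $P_{jl}+o(p)$ when $T_{vjl}=0$. Put
\[
Q_1=\sum_{\alpha\ni v}\ell_\alpha(X_\alpha-p_\alpha),\qquad R_1=\tilde Q-\E Q-Q_1 .
\]
If $\alpha\ni v$ is disjoint from $\N$, switching it on adds $\alpha\setminus v$ to $\N\setminus\N_2$. By \eqref{star1}, $\partial_\alpha R_1=o(w_t(\tau+1\{|\alpha|=3\}))$. Such atoms contribute $o(w_t^2(d\tau^2+d_t))=o(\sigma^2)$ to $\sum_\alpha p_\alpha(\partial_\alpha R_1)^2$.

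For the atoms that meet $\N$,
\[
|\partial_\alpha R_1|\lesssim w_e+w_t\Big(\tau+1\{|\alpha|=3\}+\sum_{j\in\alpha\setminus v}\sum_lT_{vjl}\Big).
\]
Their probabilities sum to $O(pd_e)$ over pairs and to $O(pd_t)$ over triples. Also $\sum_lT_{vjl}\le\min\{\bar A_{vj},N_{vj}\}$, which vanishes for $j\notin\N$. By Lemma~\ref{typ}, these atoms contribute $O(p\sigma^2+w_t^2pd(\log n)^2)=o(\sigma^2)$. All derivatives of $R_1$ are $O(\kappa)$. Lemma~\ref{vec} and \eqref{scales} give $R_1=o(\sigma\sqrt t)$ with probability $1-O(e^{-t})$.

\emph{Atoms avoiding $v$.} For $\alpha\not\ni v$, let $\ell'_\alpha=\sum_{\{j,l\}\subset\alpha\cap\N}g_{jl}$. If $\N$ violates \eqref{star2} or $|\N|\lesssim d$, replace it in this definition by a fixed set that satisfies both. Put
\[
Q_2=\sum_{\alpha\not\ni v}\ell'_\alpha(X_\alpha-p_\alpha),\qquad R_2=Q-\tilde Q-Q_2 .
\]
Let $\{j,l\}\subset\alpha$. Then $\partial_\alpha Y_{vjl}=0$ unless $j,l\in\N$, and $\partial_\alpha Y_{vjl}=1$ if $j,l\in\N\setminus\N_2$ and $A_{jl}=0$. W.o.p., the pairs in $\N$ not covered by the latter case number $O(dL+d|\N_2|)=o(d^2)$. Hence
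\[
\sum_{\alpha\not\ni v}p_\alpha(\partial_\alpha R_2)^2=o(w_t^2pd^2)=o(\sigma^2),
\]
and each of these derivatives is $O(w_t)$. Conditionally on the atoms containing $v$, Lemma~\ref{vec} gives $R_2=o(\sigma\sqrt t)$ with probability $1-O(e^{-t})$.

\emph{The linear part.} Set $Q'=Q_1+Q_2$ and $Q''=R_1+R_2$. Cross terms in $(\ell'_\alpha)^2$ arise only from triples inside $\N$, and they total $O(w_t^2qd^3)=o(w_t^2d\tau)$ after weighting by $p_\alpha$. By \eqref{star2}, for every value of the atoms containing $v$,
\[
\sum_{\alpha\not\ni v}p_\alpha(\ell'_\alpha)^2=\sum_{j<l}P_{vj}P_{vl}P_{jl}g_{jl}^2+o(\sigma^2).
\]
Every coefficient $\ell$ of $Q_1$ or $Q_2$ satisfies $|\theta\ell|\lesssim|\theta|\kappa=o(1)$, and $p_\alpha=o(1)$. Therefore $\log\E e^{\theta\ell(X_\alpha-p_\alpha)}=(\frac12+o(1))p_\alpha\theta^2\ell^2$ uniformly. Integrate $e^{\theta Q'}$ first over the atoms avoiding $v$ and then over the others. Since $\nu_Q\lesssim\sigma^2$, this gives the stated formula. \qed

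\end{document}
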